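# PESSIMISTIC SELECTION, OPTIMISTIC SAMPLING: LARGE-BUDGET BEHAVIOR OF OPTIMAL ROBUST RANKING AND SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In robust ranking and selection, a decision-maker spends $N$ simulations and then implements the alternative whose posterior mean, less $\alpha>0$ posterior standard deviations, is largest. We determine what the exactly optimal policy for this objective does as $N\to\infty$, assuming independent normal priors, a known common sampling variance $\sigma_\varepsilon^2$, and fixed true values. If the best alternative is unique, an alternative that falls short of it by $\Delta$ receives about $3\sigma_\varepsilon^2\Delta^{-2}\log N$ simulations, and these counts obey a joint central limit theorem. If all true values are distinct, the probability of incorrect selection is $N^{-3/2+o(1)}$. Neither limit depends on the prior or on $\alpha$. The main tool is a bound on the marginal value of a simulation that holds uniformly over independent normal beliefs.

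## 1 INTRODUCTION

Suppose that a firm will use simulation to choose one of several supply contracts, and that it judges a contract by the level of performance that can be vouched for. Its simulation budget then has two uses. Simulating the favorite contract tightens the guarantee, while simulating the others protects against backing the wrong one. How should the budget be divided, and how often will the best possible division end in a wrong choice?

Ryzhov, Defourny, and Powell (2012) formalized this version of ranking and selection (R&S). They showed that a worst-case decision over a credible ellipsoid amounts to penalizing each posterior mean by a multiple of its standard deviation. They took the expected penalized value as their objective and proposed a consistent one-step policy for it. Defourny, Ryzhov, and Powell (2015) used the same criterion for blended measurements, and Cortes-Gomez et al. (2024) designed two-stage trials that maximize a lower confidence bound. To our knowledge, the allocation made by the optimal fully sequential policy has not been determined.

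Sampling rates in R&S are mostly known for static allocations (Glynn and Juneja 2004) and explicit rules such as expected improvement (Ryzhov 2016). The policy that solves Bellman's equation (Frazier, Powell, and Dayanik 2008) is harder to analyze, because it has no usable formula. The closest result that we know is due to Komiyama (2022). For the risk-neutral objective, he constructs a three-alternative instance on which the Bayes-optimal policy errs with probability at least $N^{-C}$, for some constant $C$.

A second line of work attaches a price to each observation (see Chick and Frazier 2012 for R&S). When the price $c$ is small, good sequential tests use about $\log(1/c)/I$ observations, where $I$ is a Kullback–Leibler divergence (Chernoff 1959; Schwarz 1962). This suggests an answer to our question. A simulation diverted from the eventual winner weakens its guarantee by an amount of order $N^{-3/2}$. With this price and $I=\Delta^2/(2\sigma_\varepsilon^2)$, we arrive at $3\sigma_\varepsilon^2\Delta^{-2}\log N$ simulations.

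Three things keep this from being a proof. Our problem has a hard budget, and the value of information need not be concave (Frazier and Powell 2010), so it is not clear that a stable price exists. An optimal policy may take its simulations in an unintuitive order. Finally, Bayesian optimality concerns an average over the prior, and need not say much about any one configuration of true values.

In this paper, we resolve these difficulties for independent normal priors and a known common variance. Theorem 1 gives the optimal allocation, including its fluctuations, for every configuration with a unique best alternative. Theorem 2 gives the exact error exponent for every configuration without ties. The allocation has the form that Fan and Glynn (2022) found for Thompson sampling and upper confidence bound algorithms in bandit problems, with the constant 2 of Lai and Robbins (1985) replaced by 3.

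## 2 ROBUST RANKING AND SELECTION

There are $M\ge2$ alternatives with independent priors $\mu_x\sim\mathcal N(\theta^0_x,(\sigma^0_x)^2)$, where $\sigma_x^0>0$. Given $\mu$, alternative $x$ has its own stream of independent observations $W_{x,1},W_{x,2},\dots\sim\mathcal N(\mu_x,\sigma_\varepsilon^2)$. Let $\theta_x(m)$ and $\sigma_x(m)$ be the posterior mean and standard deviation after the first $m$ of them. For a vector $b$ of counts, $S(b)$ denotes the resulting state of belief.

By rescaling, we take $\sigma_\varepsilon=1$ everywhere except in the statement of Theorem 1. A simulation of $x$ then raises the precision $\beta_x=\sigma_x^{-2}$ by one. It also adds to $\theta_x$ a centered normal increment whose variance equals the decrease in $\sigma_x^2$.

Fix $\alpha>0$ and call $\theta_x-\alpha\sigma_x$ the *score* of $x$. The decision-maker implements an alternative with the highest final score, and seeks to maximize the expectation of that score. Writing $s^x$ for the state that follows $s$ after a simulation of $x$, the optimal value with $R$ simulations remaining satisfies

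$$V_0(s)=\max_x(\theta_x-\alpha\sigma_x),\qquad Q_R(s,x)=\mathbb E\,V_{R-1}(s^x),\qquad V_R(s)=\max_xQ_R(s,x).$$

Policies that use auxiliary randomness cannot improve on $V_R$.

For each budget $N$, let $\pi^*$ be any policy that always chooses a maximizer in this recursion, with ties broken by any measurable function of the history. Under $\pi^*$, let $m^n$ be the vector of counts after $n$ steps, $S^n=S(m^n)=(\theta^n,\sigma^n)$ the state, $\mathcal F^n$ the history, and $x^n$ the next choice. Let $N_x=m_x^N$, and let $z$ be the implemented alternative.

We write $P$ and $\mathbb E$ for the Bayesian model, $P^n$ and $\mathbb E^n$ for conditioning on $\mathcal F^n$, and $P_v$ and $\mathbb E_v$ for the model with $\mu$ fixed at $v$. Positive constants $c,C$ may change from line to line. They depend only on $M$, $\alpha$, the prior and, where a fixed $v$ is involved, on $v$. Statements involving $N$ are meant for sufficiently large $N$.

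Two elementary facts will be used repeatedly. First, information never hurts:

$$\mathbb E\,V_R(s^x)\ge V_R(s).\tag{1}$$

For $R=0$ this follows from Jensen's inequality. For $R\ge1$, let $y$ be optimal at $s$. Since simulations commute, induction gives $\mathbb EV_R(s^x)\ge\mathbb EV_{R-1}(s^{yx})\ge\mathbb EV_{R-1}(s^y)=V_R(s)$.

Second, one more simulation of an alternative with precision $\beta$ raises its expected score by an amount in the interval

$$\left[\tfrac\alpha2(\beta+1)^{-3/2},\ \tfrac\alpha2\beta^{-3/2}\right].\tag{2}$$

Our first result shows that, in order of magnitude, an extra simulation can never be worth more than (2) suggests, even when the decision-maker is close to a tie.

**Proposition 1** For every state $s$ and every $R\ge2M$,
$$0\le V_{R+1}(s)-V_R(s)\le(12+4\alpha)(M/R)^{3/2}.$$

*Proof:* The first inequality follows from (1). For the second, let $\pi$ be optimal from $s$ with budget $R+1$, and put $K=\lfloor R/(2M)\rfloor$ and $H=\lceil R/2\rceil$. Call a step *heavy* if it chooses an alternative that $\pi$ has already chosen at least $K$ times. At most $MK\le R/2$ steps are not heavy, so at least $H$ are. Let $X_j$ be the alternative chosen at the $j$th heavy step, $d_j$ the resulting change in its posterior mean, and $\hat x$ the alternative that $\pi$ implements.

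Fix $j\le H$. We emulate $\pi$ with only $R$ simulations. Follow $\pi$ until its $j$th heavy step, and let $\theta$ and $\beta\ge K$ be the current mean and precision of $x=X_j$. Skip this simulation, and report to $\pi$ an artificial observation drawn independently from the predictive distribution. Define

$$a=\sqrt{\beta/(\beta+1)},\qquad\mu_x'=\theta+d_j+a(\mu_x-\theta),\qquad\mu'_y=\mu_y\quad(y\ne x).$$

Given the reported history, $\mu'$ has exactly the distribution that $\pi$ takes to be its posterior. Whenever $\pi$ later asks for $x$, collect a real observation $W$, draw an independent standard normal $\xi$, and report

$$\theta+d_j+a(W-\theta)+\sqrt{1-a^2}\,\xi=\mu_x'+a(W-\mu_x)+\sqrt{1-a^2}\,\xi.$$

This is $\mu'_x$ plus fresh standard normal noise. Observations of other alternatives are reported unchanged. Thus $\mu'$ and the reported history have the same joint law as the true values and the history in a real run of $\pi$.

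At the end, implement $\hat x$. The real precision of $x$ is one less than the reported precision, which costs at most $\frac\alpha2K^{-3/2}$. Moreover, $\mu'_x-\mu_x=d_j-(1-a)(\mu_x-\theta)$, where $1-a\le1/K$ and $\mathbb E|\mu_x-\theta|\le K^{-1/2}$. Hence

$$V_{R+1}(s)-V_R(s)\le\mathbb E\big[d_j\mathbf 1\{\hat x=X_j\}\big]+(1+\tfrac\alpha2)K^{-3/2}.\tag{3}$$

The expectation involves only the reported history, so it can be computed in a real run of $\pi$, the same for every $j$.

In that run, $\Sigma_y=\sum_{j\le H}d_j\mathbf 1\{X_j=y\}$ is a sum of martingale increments whose conditional variances total at most $1/K$. By the Cauchy–Schwarz inequality,

$$\sum_{j\le H}\mathbb E\big[d_j\mathbf 1\{\hat x=X_j\}\big]=\sum_y\mathbb E\big[\Sigma_y\mathbf 1\{\hat x=y\}\big]\le\sum_y\sqrt{P(\hat x=y)/K}\le\sqrt{M/K}.$$

Average (3) over $j$, and use $K\ge R/(4M)$ and $H\ge R/2$. □

Next we identify alternatives that are not worth this price. Put

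$$\ell=\log N,\qquad h=\sqrt{3\ell},\qquad\delta=\ell^{-1/4}.$$

In a given state, say that $x$ is *dominated* by $y$ if

$$\theta_y-\alpha\sigma_y-\theta_x\ge(h+\delta)\sqrt{\sigma_x^2+\sigma_y^2}.\tag{4}$$

Let $f(t)=t\Phi(t)+\phi(t)$, where $\Phi$ and $\phi$ are the standard normal cdf and density. Then $f(t)=\mathbb E(t+\xi)^+$ for standard normal $\xi$, and $c\phi(t)/(1+t^2)\le f(-t)\le\phi(t)$ for $t\ge0$.

**Proposition 2** Let $s$ be a state reached from the prior by any $n<N$ simulations. If $x$ is dominated in $s$, then $Q_{N-n}(s,x)\le V_{N-n}(s)-cN^{-3/2}$. In particular, $\pi^*$ never simulates a dominated alternative.

*Proof:* Let $y$ dominate $x$, and let $\pi$ simulate $x$ and then continue optimally. Let $q$ be the expectation under $\pi$ of the highest final score among alternatives other than $x$. The final score of $x$ exceeds that of $y$ by at most $\theta_x^N-\theta_y^N+\alpha\sigma_y$, where $\sigma_y$ is taken from $s$. Jensen's inequality and (4) give

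$$Q_{N-n}(s,x)-q\le\mathbb E\big[(\mu_x-\mu_y+\alpha\sigma_y)^+\mid s\big]\le C\phi(h+\delta)=o(N^{-3/2}).$$

Now emulate $\pi$, generating all observations of $x$ artificially from an independent draw of its value. By independence, the final beliefs about the other alternatives have the same law as before, and at least one simulation is saved. Spend it on the highest-scoring alternative other than $x$. By (1) and (2), $V_{N-n}(s)\ge q+\frac\alpha2(2N)^{-3/2}$. □

Komiyama (2022) similarly bounds the benefit of simulating an unlikely winner. What is special to the robust objective is the guaranteed gain (2) from using that simulation elsewhere.

## 3 THE OPTIMAL ALLOCATION OF THE BUDGET

**Theorem 1** Suppose that $\Delta_x=v_1-v_x>0$ for all $x\ne1$. Under $P_v$, as $N\to\infty$, the optimal policy implements alternative 1 with probability tending to one, and

$$\left(\frac{\Delta_x}{\sigma_\varepsilon}\sqrt{N_x}-\sqrt{3\log N}\right)_{x=2,\dots,M}\Rightarrow\mathcal N(0,I_{M-1}).$$

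In particular, $N_x/\log N\to3\sigma_\varepsilon^2/\Delta_x^2$ in probability. Furthermore, $(N_x-U_x)/\sqrt{\log N}\to0$ in probability, where

$$U_x=\min\left\{m\ge0:\ \theta_x(m)+\sqrt{3\log N}\,\sigma_x(m)\le v_1\right\}.$$

The last assertion says that the policy which is optimal for a *lower* credible bound keeps simulating an inferior alternative until its *upper* credible bound drops below the best value. The width of this upper bound is set by the budget, and does not involve $\alpha$.

The proof requires four lemmas. Fix the parameters

$$B=4\sqrt\ell,\quad k=\lceil\ell^{1/2}\rceil,\quad\eta=\ell^{-1/8},\quad L=\lceil\ell^3\rceil,\quad T=\lfloor N/2\rfloor.$$

For a vector $v$, let $Z_x(m)=(\theta_x(m)-v_x)/\sigma_x(m)$, and let $\mathcal A_v$ be the event that $|Z_x(m)|\le B$ for all $x$ and all $m\le N$. Under $P_v$, each $Z_x(m)$ is normal with bounded mean and variance at most one. Under $P$, with $\mu$ in place of $v$, it is standard normal. A union bound gives

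$$P_v(\mathcal A_v^c)\le N^{-5},\qquad P(\mathcal A_\mu^c)\le N^{-5}.\tag{5}$$

After $L$ or more observations, $|Z_x|\le B$ implies $|\theta_x-v_x|\le4/\ell$, and the right side of (4) is $O(1/\ell)$. Therefore, uniformly in $v$:

**(Separation)** If $x$ and $y$ each have at least $L$ observations, $|Z_x|,|Z_y|\le B$, and $v_y-v_x\ge\eta$, then $y$ dominates $x$.

Proposition 2 helps only once the best alternative has been simulated often enough to dominate the others. We must therefore show that $\pi^*$ does not put this off.

A *pilot* is any adaptive sampling rule that stops with a count vector $b$ satisfying $b_x\le L$ for all $x$. Run a pilot and $\pi^*$ separately on the same streams. Call a step $n<T$ of $\pi^*$ *wasteful* if $m^n_{x^n}\ge b_{x^n}$ and $x^n$ is dominated in $S(m^n\vee b)$, where $\vee$ is the coordinatewise maximum. Let $w$ be the number of wasteful steps. Let $u=\sum_x(b_x-m_x^T)^+$ be the number of pilot observations that $\pi^*$ has not requested by time $T$.

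**Lemma 1** For every pilot, $\mathbb Ew\le C\,\mathbb Eu$.

*Proof:* Consider the policy that runs the pilot, replays the first $T$ steps of $\pi^*$ using stored observations where possible, and then continues optimally. The replay ends in state $S(m^T\vee b)$ after $T+u\le3N/4$ real simulations. By Proposition 1, the value of this policy is

$$\mathbb EV_{N-T-u}\big(S(m^T\vee b)\big)\ge\mathbb EV_{N-T}\big(S(m^T\vee b)\big)-CN^{-3/2}\mathbb Eu.$$

The same state is reached by running $\pi^*$ for $T$ steps and then running the pilot with stored observations. By (1) and optional stopping, the first term on the right is at least $\mathbb EV_{N-T}(S^T)=V_N(S^0)$.

On the other hand, the value of any policy equals $V_N(S^0)$ minus the expected sum of the gaps $V-Q$ along its path. At each wasteful step, our policy makes a real simulation of a dominated alternative. By Proposition 2, its value is at most $V_N(S^0)-cN^{-3/2}\mathbb Ew$. Comparing the two bounds proves the lemma. □

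We now choose a pilot whose observations $\pi^*$ is very likely to request anyway. The *two-stage pilot* takes $k$ observations of every alternative. If some $y$ then leads all other posterior means by at least $3\eta$, it continues with $y$ until $y$ has $L$ observations.

**Lemma 2** For the two-stage pilot, $P(w\ge1)\le\exp(-c\ell^{1/4})$.

*Proof:* Let $\Gamma_y=\{\mu_y\ge\max_{x\ne y}\mu_x+\eta\}$. First apply Lemma 1 to the pilot that takes $L$ observations of every alternative, for which it gives $\mathbb Ew\le CL$. On $\mathcal A_\mu\cap\Gamma_y\cap\{m_y^T<L\}$, separation shows that at least $T-ML$ steps are wasteful. Markov's inequality and (5) yield

$$P(\Gamma_y,\ m_y^T<L)\le CL/N.\tag{6}$$

Next, let $\mathcal B=\{\max_x|\theta_x^T|\le\ell^{1/8}\}$. Since $\theta^T=\mathbb E^T\mu$, Jensen's inequality bounds $\mathbb E\exp(c(\theta^T_x)^2)$ for small $c$. Hence $P(\mathcal B^c)\le\exp(-c\ell^{1/4})$. On $\mathcal B\cap\{m_y^T<k\}$,

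$$P^T(\Gamma_y)\ge P^T(\mu_y\ge\ell^{1/8}+1)\prod_{x\ne y}P^T(\mu_x\le\theta_x^T)\ge2^{-M}\Phi\Big(-(2\ell^{1/8}+1)\sqrt{\beta_y^0+k}\Big)\ge e^{-C\ell^{3/4}}.$$

Combining this with (6) gives $P(\mathcal B,\ m_y^T<k)\le e^{C\ell^{3/4}}CL/N\le N^{-1/2}$.

For the two-stage pilot, $u>0$ requires one of the following events:

- some $m_y^T$ is below $k$;
- some $|\theta_x(k)-\mu_x|$ exceeds $\eta$, which has probability at most $2Me^{-k\eta^2/2}$;
- for some $y$, $\Gamma_y$ holds and $m_y^T<L$.

Each has probability at most $\exp(-c\ell^{1/4})$. Since $u\le ML$, the result follows from Lemma 1. □

To pass from the prior to a fixed $v$, let $p^0$ be the prior density and $Z_x^n=Z_x(m_x^n)$. By Bayes' rule,

$$\frac{dP_v}{dP}\bigg|_{\mathcal F^n}=\frac1{p^0(v)}\prod_x\frac{\phi(Z_x^n)}{\sigma_x^n}.\tag{7}$$

Let $\mathcal A^n\in\mathcal F^n$ be the event that $|Z_x(m)|\le B$ for all $x$ and all $m\le m_x^n$, and define

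$$\Lambda^n=\mathbf 1_{\mathcal A^n}\prod_x(\sigma_x^n)^{-1}.$$

On $\mathcal A^n$, the ratio (7) is at most $C\Lambda^n$. The next lemma shows that little is lost by this bound.

**Lemma 3** For stopping times $\rho\le\tau\le N$, we have $\mathbb E^\rho\Lambda^\tau\le\ell^C\Lambda^\rho$.

*Proof:* Given $\mathcal F^\tau$, the event that $|\mu_x-\theta_x^\tau|\le\sigma_x^\tau$ for all $x$ has probability at least $2^{-M}$. If this event and $\mathcal A^\tau$ both occur, then $1/\sigma_x^\tau\le\psi(\mu_x-v_x)$, where $\psi(t)=\min\{\sqrt{2N},(B+1)/|t|\}$. Thus

$$\mathbb E^\rho\Lambda^\tau\le2^M\mathbf 1_{\mathcal A^\rho}\prod_x\mathbb E^\rho\psi(\mu_x-v_x).$$

The conditional density of $\mu_x$ is at most $1/\sigma_x^\rho$, and $\sigma_x^\rho\le\sigma_x^0$. So each factor is at most $B+1+(\sigma_x^\rho)^{-1}\int_{-1}^1\psi\le\ell^C/\sigma_x^\rho$. □

To show that $\pi^*$ does not stop exploring too early, we track the value of $L^2$ additional simulations,

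$$D^n=V_{N-n+L^2}(S^n)-V_{N-n}(S^n)\ge0.$$

Under $P$, the first term is a supermartingale, and the second is a martingale because $\pi^*$ is optimal. Hence $D^n$ is a supermartingale. By Proposition 1,

$$D^n\le CL^2(N-n)^{-3/2}\qquad\text{whenever }N-n\ge2M.\tag{8}$$

In contrast, $D^N$ is large if the policy has left a question unsettled.

**Lemma 4** (a) If $N_z\le L$, then $D^N\ge\ell^{-C}$.

(b) If $x\ne z$, $N_x\le L$, and $V_0(S^N)+\alpha/L\le\theta_x^N+t\sigma_x^N$ for some $t\in[0,B]$, then $D^N\ge\ell^{-C}e^{-t^2/2}$.

*Proof:* Part (a) follows from (2). For (b), spend all $L^2$ simulations on $x$. The score of $z$ is unchanged. The new score of $x$ is normal with mean at least $\theta_x^N-\alpha/L$ and standard deviation $\tilde\sigma=\sigma_x^N(1-O(1/L))$. Thus $D^N\ge\tilde\sigma f(-t\sigma_x^N/\tilde\sigma)$. Now use the lower bound on $f$, together with $\tilde\sigma\ge cL^{-1/2}$ and $t^2/L\to0$. □

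*Proof of Theorem 1:* For $x\ne1$, define

$$Y_x(m)=\frac{v_1-\theta_x(m)}{\sigma_x(m)}=\Delta_x\sqrt{\beta_x^0+m}-Z_x(m),\qquad U_x^\pm=\min\{m:Y_x(m)\ge h\pm2\delta\}.$$

Clearly $U_x^-\le U_x\le U_x^+$. We first find the asymptotics of $U_x^\pm$, and then show that $U_x^-\le N_x\le U_x^+$ with probability tending to one.

*First-passage times.* Put $\bar m_x=\lceil3\ell/\Delta_x^2\rceil$. Under $P_v$, the process $\sqrt{\beta_x^0+m}\,Z_x(m)$ is a standard normal random walk with a fixed starting point. The strong law gives $Y_x(m)/\sqrt m\to\Delta_x$, and hence $U_x^\pm/\bar m_x\to1$ almost surely.

By Kolmogorov's maximal inequality, as in Anscombe (1952), both $Z_x(U_x^\pm)$ and $Z_x(U_x^\pm-1)$ equal $Z_x(\bar m_x)+o_P(1)$. Since $Y_x(U_x^\pm-1)<h\pm2\delta\le Y_x(U_x^\pm)$, we obtain

$$\Delta_x\sqrt{U_x^\pm}=h+Z_x(\bar m_x)+o_P(1).\tag{9}$$

The variables $Z_x(\bar m_x)$ are independent and asymptotically standard normal. Equation (9) also gives $U_x^+-U_x^-=o_P(\sqrt\ell)$. The assertions about $N_x$ will therefore follow from the two bounds below.

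*Upper bound.* Use the two-stage pilot. Let $F$ be the event that a wasteful step occurs at a time when all counts are at most $L$. This event is determined by the first $L$ observations of each stream, for which $dP_v/dP\le CL^{M/2}$. By Lemma 2, $P_v(F)\to0$.

Consequently, with $P_v$-probability tending to one, $F$ fails, $\mathcal A_v$ holds, the pilot ends with $b=(L,k,\dots,k)$, and $k\le U_x^+\le2\bar m_x$ for all $x\ne1$. Assume these events, and suppose that there is a first time $n$ at which $\pi^*$ chooses some $x\ne1$ with $m_x^n=U_x^+$.

In the state $S(m^n\vee b)$, we have $\theta_1-\alpha\sigma_1\ge v_1-O(1/\ell)$, $\sigma_1\le\ell^{-3/2}$, and $\sigma_x\ge c\ell^{-1/2}$. Hence

$$\frac{\theta_1-\alpha\sigma_1-\theta_x}{\sqrt{\sigma_x^2+\sigma_1^2}}\ge\big(h+2\delta-O(\ell^{-1/2})\big)\big(1-O(\ell^{-2})\big)\ge h+\delta,$$

so alternative 1 dominates $x$ in this state. If $m_1^n\ge L$, it also dominates $x$ in $S^n$, contradicting Proposition 2. If $m_1^n<L$, then all counts are at most $L$ and step $n$ is wasteful, contradicting the failure of $F$. Thus $N_x\le U_x^+$ for all $x\ne1$.

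*Lower bound.* Let $G=\mathcal A^N\cap\{N_x\le L\text{ for all }x\ne1\}$. We have just shown that $P_v(G)\to1$. On $G$, we have $m_1^T\ge N/4$, and so $\Lambda^N\le\ell^C\Lambda^T$. By (7), the supermartingale property, (8), and Lemma 3,

$$\mathbb E_v[D^N\mathbf 1_G]\le\ell^C\,\mathbb E[\Lambda^TD^N]\le\ell^C\,\mathbb E[\Lambda^TD^T]\le\ell^CN^{-3/2}.$$

Thus, with $P_v$-probability tending to one, $G$ holds and

$$D^N<N^{-3/2}\exp(\ell^{1/4}).\tag{10}$$

On this event, Lemma 4(a) forces $z=1$, and then $V_0(S^N)\le v_1+2B/\sqrt N$.

Suppose that $N_x<U_x^-$ for some $x\ne1$. Then $v_1<\theta_x^N+(h-2\delta)\sigma_x^N$. Since $2B/\sqrt N+\alpha/L\le\delta\sigma_x^N$, Lemma 4(b) applies with $t=h-\delta$. It gives $D^N\ge\ell^{-C}N^{-3/2}\exp(\sqrt3\,\ell^{1/4})$, contradicting (10). □

## 4 THE PROBABILITY OF INCORRECT SELECTION

At a fixed configuration with a unique best alternative, equal allocation selects incorrectly with exponentially small probability. The optimal robust policy gives this up in exchange for a tighter guarantee. The next result shows how much it gives up.

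**Theorem 2** If $v_1>v_2>\dots>v_M$, then

$$\lim_{N\to\infty}\frac{\log P_v(z\ne1)}{\log N}=-\frac32.$$

*Proof:* *Lower bound.* We use the change of measure that Fan and Glynn (2021) apply to bandit algorithms. Fix $g>0$, let $v'=(v_2-g,v_2,\dots,v_M)$, and put $d=\Delta_2+g$. By Theorem 1, $P_{v'}(z\ne1)\to1$ and $N_1/\ell\to3/g^2$ in $P_{v'}$-probability. By the strong law, under $P_{v'}$,

$$\log\frac{dP_{v'}}{dP_v}\bigg|_{\mathcal F^N}=\sum_{i\le N_1}\left(\frac{d^2}2-d(W_{1,i}-v_1')\right)=\left(\frac{3d^2}{2g^2}+o_P(1)\right)\ell.$$

It follows that $\liminf\ell^{-1}\log P_v(z\ne1)\ge-\frac32(1+\Delta_2/g)^2$. Now let $g\to\infty$.

*Upper bound.* We first show that, on $\mathcal A^N\cap\{z\ne1\}$,

$$\phi(Z_1^N)\le\ell^CD^N.\tag{11}$$

If $N_z\le L$, this follows from Lemma 4(a). If $N_z>L$, then $N_1<L$, because otherwise separation would give alternative 1 a higher score than $z$. In addition,

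$$V_0(S^N)+\alpha/L\le v_z+4/\ell+\alpha/L\le v_1\le\theta_1^N+|Z_1^N|\sigma_1^N.$$

So Lemma 4(b) applies with $x=1$ and $t=|Z_1^N|$, proving (11). By (5), (7), and (11),

$$P_v(z\ne1)\le N^{-5}+\ell^C\,\mathbb E[\Lambda^ND^N].\tag{12}$$

To bound this expectation, we divide the run into phases. Among the alternatives with at least $L$ observations, call the one with the largest $v_x$ the *champion*. Let $\tau_0=0$, and let $\tau_1,\tau_2,\dots$ be the successive times at which a new champion appears, set equal to $N$ when there are no more. These are stopping times, and $\tau_{M+1}=N$.

On $\mathcal A^n$, separation implies that the champion dominates every other alternative with at least $L$ observations. By Proposition 2, none of those is simulated at step $n$. So on $\mathcal A^{\tau_{j+1}}$, each alternative other than the current champion receives at most $L$ simulations between $\tau_j$ and $\tau_{j+1}$.

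We claim that, for $\rho=\tau_j$ and $\tau=\tau_{j+1}$,

$$\mathbb E^\rho[\Lambda^\tau D^\tau]\le\ell^C\Lambda^\rho D^\rho.\tag{13}$$

Both sides vanish off $\mathcal A^\rho$, so assume $\mathcal A^\rho$ and put $R=N-\rho$. If $R\le8ML$, then $\Lambda^\tau\le\ell^C\Lambda^\rho$, and (13) follows from the supermartingale property.

Suppose that $R>8ML$, and let $\rho'=\min\{\tau,\rho+\lfloor R/2\rfloor\}$. If $\rho'<\tau$ and $\mathcal A^\tau$ holds, then there is a champion, and it receives at least $\lfloor R/2\rfloor-ML\ge R/4$ simulations between $\rho$ and $\rho'$. Between $\rho'$ and $\tau$, its precision therefore grows by a factor of at most 5, while every other precision grows by at most $L$. In all cases, then, $\Lambda^\tau\le\ell^C\Lambda^{\rho'}$. The supermartingale property, (8), and Lemma 3 give

$$\mathbb E^\rho[\Lambda^\tau D^\tau]\le\ell^C\,\mathbb E^\rho[\Lambda^{\rho'}D^{\rho'}]\le\ell^CR^{-3/2}\Lambda^\rho.$$

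To finish the proof of (13), it suffices to show that $D^\rho\ge cR^{-3/2}$. At time $\rho$, either no alternative has been simulated, or a new champion $y$ has exactly $L$ observations. In the latter case, any $x$ with more than $L$ observations is dominated by $y$. Such an $x$ can be implemented only if $\theta_x^N-\theta_y^N\ge-\alpha\sigma_y^\rho$.

Given $\mathcal F^\rho$, the difference $\theta^N_x-\theta^N_y$ has mean $\theta_x^\rho-\theta_y^\rho$ and variance at most $(\sigma_x^\rho)^2+(\sigma_y^\rho)^2$. By (4) and Chebyshev's inequality, $P^\rho(z=x)\le h^{-2}$. Thus, in either case, $P^\rho(N_z\le L+R)\ge1/2$. Following $\pi^*$ to the end and spending one extra simulation on $z$ gains at least $cR^{-3/2}$ in expectation, by (2). This proves (13).

Applying (13) to each of the $M+1$ phases, and then (8), we obtain

$$\mathbb E[\Lambda^ND^N]\le\ell^C\Lambda^0D^0\le\ell^CN^{-3/2}.$$

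Substituting into (12) completes the proof. □

The exponent in Theorem 2 does not improve when the best alternative is far ahead. A wider gap reduces the number of simulations spent on the competitors, but leaves the polynomial order of the error unchanged. Greater risk aversion does not improve the exponent either.

## 5 CONCLUSION

We have characterized the large-budget behavior of the optimal policy for robust R&S with independent normal priors and a known common variance. When the best alternative is unique, the policy simulates each inferior alternative about one and a half times as often as an asymptotically efficient bandit algorithm would. When there are no ties, it selects incorrectly with probability $N^{-3/2+o(1)}$. Under normal beliefs, lower posterior quantiles and lower tail expectations also have the form $\theta-\alpha\sigma$, so the same conclusions apply to those criteria.

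Our results hold $M$, $\alpha$, and the true values fixed, and do not cover the risk-neutral case $\alpha=0$. Theorem 1 concerns convergence in distribution and in probability, and we have not proved the corresponding statement for $\mathbb E_vN_x$. The upper bound in Theorem 2 uses the absence of ties among inferior alternatives. Correlated beliefs would require a new argument, since Proposition 2 relies on an unpromising alternative carrying no information about the others.
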